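# The exact sample cost of making any hypothesis test robust in Hellinger distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a test between two arbitrary classes of distributions uses $n$ samples and errs with probability at most $\delta$, where $1\ll\log(1/\delta)\ll n$. We determine, with the exact constant, how large a Hellinger perturbation can always be tolerated with $Cn$ samples. There is a phase transition at $C^*=1.5918\ldots$, the positive root of $e^{2/C}=1+4/C$. For $C\ge C^*$ the threshold for the squared distance is $\log(1/\delta)/(8n)$, which unlimited data cannot improve. For $C<C^*$ it follows an explicit curve that falls to zero as $C\to1$. A black-box procedure attains the whole curve and also applies to estimators. We also find the corresponding curve for total variation distance, which never saturates.

## 1 Introduction

### 1.1 Composite hypothesis testing

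Let $\mathcal P$ and $\mathcal Q$ be two classes of distributions over a domain $\mathcal X$. We assume nothing about their size or shape. A test observes independent samples $X^n=X_1,\dots,X_n$ from an unknown distribution $R$ and decides between
$$\mathcal H_0:R\in\mathcal P,\qquad \mathcal H_1:R\in\mathcal Q.$$
Tests may be randomized. The error of a test is the supremum, over $R\in\mathcal P\cup\mathcal Q$, of the probability of a wrong decision. Throughout, $T$ is a test with $n$ samples and error at most $\delta$, and
$$L=\log(1/\delta).$$
Logarithms are natural. We identify two distributions with their densities with respect to a common dominating measure, and write
$$\mathrm H^2(P,R)=\tfrac12\big\|\sqrt P-\sqrt R\big\|_2^2,\qquad \mathrm{TV}(P,R)=\tfrac12\|P-R\|_1 .$$
The Bernoulli distribution is $B(p)$, and $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

### 1.2 Robust composite hypothesis testing

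Data rarely follow a model exactly. The *error at level $r$* of a test is its error for the enlarged hypotheses
$$\mathcal H_0:\ \mathrm H^2(P,R)\le r\text{ for some }P\in\mathcal P,\qquad \mathcal H_1:\ \mathrm H^2(Q,R)\le r\text{ for some }Q\in\mathcal Q .$$

Suresh (2021) showed that when each class is a single distribution, Hellinger robustness costs only a constant factor in samples over the Neyman–Pearson test. In this case the attainable level can be read off from classical results. Suppose $1\ll L\ll n$. The inequality $2\delta\ge\frac12(1-\mathrm H^2(P,Q))^{2n}$ gives $\mathrm H^2(P,Q)\ge(1-o(1))L/(2n)$. Tests between Hellinger balls (Le Cam, 1986; Birgé, 2013) therefore handle the level $cL/n$ for every $c<1/8$, using the same $n$ samples.

No amount of data improves the constant $1/8$ in general. The distributions $B(0)$ and $B(L/n)$ can be tested from $n$ samples with error $\delta$, yet $B(L/(4n))$ is at squared distance $(1+o(1))L/(8n)$ from both.

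The argument for achievability relies on convexity, which most composite problems lack. Voting over disjoint blocks of the sample does not replace it. For example, testing uniformity over $\ell$ symbols at constant distance takes $n=\Theta(\sqrt{\ell L})$ samples when $L\le\ell$ (Diakonikolas et al., 2018). Each block needs about $\sqrt\ell$ samples, so the vote guarantees only a level of order $\sqrt L/n$. This leads to the following question:

<p align="center"><i>How many extra samples does an arbitrary test need in order to become as robust as a test between two known distributions?</i></p>

We show that $59.2\%$ more samples always suffice and that $59.1\%$ more do not. We also find the exact level for every smaller overhead.

### 1.3 Related works

Robust versions of the likelihood ratio test go back to Huber (1965). For Hellinger distance, see the works above and Baraud (2011). Modak, Balakrishnan and Suresh (2025) give an explicit test between disjoint Hellinger balls of equal radius, and a lower bound on the slack needed to identify the closer of two distributions. Vallinayagam, Pensia and Jog (2026) study sample complexity under several contamination models. These tests compare neighborhoods of two given distributions.

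For arbitrary procedures, the closest work we know is that of Steinke and Steinke (2026) on differential privacy, which builds on Linder et al. (2025). They run a black box on size-$n$ subsets of a size-$m$ sample, chosen so that any $j$ points are avoided by some subset. This multiplies the failure probability by roughly $(m/(m-n))^j$. That count already indicates that order $L$ outliers can be absorbed, and it reappears in our Theorem 3. We claim no novelty for the order $L/n$. Our contribution is the exact threshold, with a lower bound against all tests.

Georgiev and Hopkins (2022) show that private algorithms with very small failure probability are robust. Cherapanamjeri and Lee (2025) derive high-confidence guarantees from adversarial robustness, and give obstacles to black-box reductions in the other direction. Subsampling as a generic filter is studied by Blanc et al. (2022). Searching for a well-behaved subset of the data is a standard idea in robust statistics (Steinhardt, Charikar and Valiant, 2018). Our lower bound uses the soft-covering argument of Wyner (1975) and Han and Verdú (1993).

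## 2 Contributions

### 2.1 Test statistic

Take a sample $X^m$ and weights $w\in[0,1]^m$. A *run with weights $w$* keeps each $X_i$ independently with probability $w_i$ and applies $T$ to the first $n$ samples kept. It abstains if fewer than $n$ are kept. For $j\in\{0,1\}$, let $F_j(w,X^m)$ be the probability, given $X^m$, that the run does not output $\mathcal H_j$.

If the data come from $P\in\mathcal P$, constant weights $u$ slightly above $n/m$ make $F_0$ at most about $\delta$ on average. If they come from a perturbation of $P$, other weights can undo part of the damage. We do not know which weights these are, so we let each hypothesis choose its own, subject to a budget.

For parameters $\frac12<u<\kappa<1$, put
$$\beta=\log\frac1{1-\kappa},\qquad K=\frac1{2\kappa(1-\kappa)} .$$
The allowed weights and their costs are
$$g(0)=\beta,\qquad g(w)=K(w-u)^2\quad\text{for }w\in[1-\kappa,\kappa].$$
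Let $\mathcal W_k$ be the compact set of vectors of allowed weights with $\sum_ig(w_i)\le k$. Define
$$F_j^*(X^m)=\min_{w\in\mathcal W_k}F_j(w,X^m).$$
**ReweightTest** outputs $\mathcal H_0$ if $F_0^*<F_1^*$, and $\mathcal H_1$ otherwise. It uses $T$ as a black box and needs no description of $\mathcal P$ or $\mathcal Q$.

The parameters are chosen along a curve. Let $y^*=1.2564\ldots$ be the positive root of $e^y=1+2y$, and let $C^*=2/y^*$. For $y\in(0,y^*]$, set
$$t_0=\frac{e^y-1-y}{y}\in(0,1],\qquad \alpha=\frac y{t_0},\qquad \frac{\kappa}{1-\kappa}=\frac{e^y-1}{t_0^2},\qquad u=\frac{\kappa e^y}{(1+t_0)^2}.\tag{1}$$
For level $r$, we take $u$ slightly above $n/m$ and $k$ slightly above $2\beta mr$.

### 2.2 Theoretical guarantees

For $C>1$, define
$$\Gamma(C)=\sup_{t,f\in(0,1]}\frac{f(1+t)^2-C\,\mathrm{kl}(t^2,f)}{t^2},\qquad c^*(C)=\frac1{2\Gamma(C)}.\tag{2}$$

**Theorem 1.** *Let $C>1$ and $0<c<c^*(C)$. There is $b>0$, depending only on $C$ and $c$, such that the following holds whenever $1/b\le L\le bn$. For all classes $\mathcal P,\mathcal Q$ and every $n$-sample test with error at most $\delta$, ReweightTest uses at most $Cn$ samples and has error at most $\delta^b$ at level $cL/n$. Its parameters depend only on $C,c,n,\delta$.*

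A majority over a constant number of repetitions restores the error $\delta$, if that is required. The next theorem shows that the threshold is exact, even for tests that know the classes and ignore $T$.

**Theorem 2.** *Let $C>1$, $c>c^*(C)$ and $\eta>0$. There is $b>0$ such that, whenever $1/b\le L\le bn$, there are finite classes $\mathcal P,\mathcal Q$ on a finite domain with two properties. Some $n$-sample test has error at most $\delta$. Every test with at most $Cn$ samples has error at least $\frac12-\eta$ at level $cL/n$.*

The curve can be computed.

**Lemma 1.** *The function $\Gamma$ is continuous and nonincreasing, and $\Gamma(1/u)=(\alpha+\beta)/u$ along (1). Moreover:*

1. *$c^*(C)=1/8$ for $C\ge C^*$.*
2. *$c^*(C)<1/8$ for $1<C<C^*$.*
3. *$\Gamma(C)=\log\frac1{C-1}+2+o(1)$ as $C\to1$.*

Rounded values from (1) are shown below.

| Sample factor $C$ | $\to1$ | 1.010 | 1.055 | 1.160 | 1.412 | $\ge1.592$ |
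|---|---|---|---|---|---|---|
| Threshold $c^*(C)$ | $\to0$ | 0.075 | 0.097 | 0.113 | 0.124 | 0.125 |

Thus composite problems differ from simple ones: with $(1+o(1))n$ samples, no positive constant is guaranteed. On the other hand, $16\%$ more samples give about $90\%$ of what unlimited data can guarantee.

These results concern samples, and ReweightTest is not computationally efficient. Some inefficiency is to be expected. Gaussian elimination separates parities from random labels with exponentially small error, and a robust version would do so under a constant rate of label noise.

### 2.3 Implications for parameter estimation

**Corollary 1.** *Let $C,c,b,n,\delta$ be as in Theorem 1, and let $\theta$ map a class $\mathcal P$ into a separable metric space. Suppose that, under every $P\in\mathcal P$, an $n$-sample estimator is at distance less than $\tau$ from $\theta(P)$ with probability at least $1-\delta$.*

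*Then there is an estimator with at most $Cn$ samples that has the following property. If $P\in\mathcal P$ and $\mathrm H^2(P,R)\le cL/n$, then under $R$ it is at distance less than $2\tau$ from $\theta(P)$ with probability at least $1-\delta^b$. For a real parameter, $2\tau$ can be replaced by $\tau$.*

Testing is the case $\theta\in\{0,1\}$ and $\tau=1/2$, so the threshold $c^*(C)$ is exact here too.

### 2.4 Implications for other measures

The same method gives the curve for total variation distance.

**Theorem 3.** *If the level is measured by $\mathrm{TV}$ instead of $\mathrm H^2$, then Theorems 1 and 2 hold, for a simpler version of ReweightTest, with the threshold*
$$c^*_{\mathrm{TV}}(C)=\Big(1+C\log\frac C{C-1}\Big)^{-1}.$$

This function increases strictly to $1/2$. Unlike the Hellinger curve, it does not reach its limit at any finite $C$.

## 3 Proof of Theorem 1

We show that $F_0^*$ and $F_1^*$ are never both very small, and that the correct one is very small with high probability. Write
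$$\psi(z)=z-1-\log z,\qquad \Delta=2-\alpha .$$
The following facts about (1) are proved in Section 5.

**Lemma 2.** *The parameters in (1) satisfy:*

*(a) $u<\kappa$, $\ \frac54<\alpha<2$, $\ \beta>\frac54$, and $Ku^2\Delta\le\frac43$.*

*(b) If $t\ge0$ and $z=u(1+t)^2/\kappa\ge1$, then $\psi(z)\le\alpha t^2$, with equality only at $t=t_0$.*

*(c) Every $u\in[1/C^*,1)$ arises from some $y\in(0,y^*]$.*

In this section $u\ge1/C^*>5/8$. Let $\mu_w$ denote the law of the set of indices kept by a run with weights $w$.

**Lemma 3.** *For $k>0$ and $w,w'\in\mathcal W_k$,*
$$\sum_{S\subseteq[m]}\min\{\mu_w(S),\mu_{w'}(S)\}\ \ge\ 2\omega,\qquad\text{where }\ \omega=\tfrac14e^{-k-2\sqrt{Kk}}.$$
*Consequently $F_0^*+F_1^*\ge2\omega$ for every sample.*

*Proof.* Let $D$ and $D'$ be the zero sets of $w$ and $w'$, and let $I=[m]\setminus(D\cup D')$. Put $a=\|w_I-u\mathbf 1\|_2$ and $a'=\|w'_I-u\mathbf 1\|_2$. Since $\|w_I-w'_I\|_2\le a+a'$, the segment joining $w_I$ and $w'_I$ contains a point $v_I$ with
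$$\|v_I-w_I\|_2\le a',\qquad \|v_I-w'_I\|_2\le a .$$
Set $v_i=0$ outside $I$.

On $[1-\kappa,\kappa]$, the function $\operatorname{logit}p=\log\frac p{1-p}$ has derivative at most $2K$. Taylor's theorem then gives $\mathrm{kl}(v_i,w_i)\le K(v_i-w_i)^2$ for $i\in I$. Draw $S\sim\mu_v$ and let $Y=\log(\mu_v(S)/\mu_w(S))$. Then
$$\mathbb EY=\sum_{i\in D'\setminus D}\log\frac1{1-w_i}+\sum_{i\in I}\mathrm{kl}(v_i,w_i)\le\beta|D'|+Ka'^2\le k,$$
$$\operatorname{Var}Y=\sum_{i\in I}v_i(1-v_i)(\operatorname{logit}v_i-\operatorname{logit}w_i)^2\le K^2a'^2\le Kk .$$
By Chebyshev's inequality, $Y\le k+2\sqrt{Kk}$ with probability at least $3/4$. The same holds with $w'$ in place of $w$. Hence $\min\{\mu_w,\mu_{w'}\}\ge4\omega\mu_v$ on a family of sets of $\mu_v$-probability at least $1/2$. This proves the first claim.

For the second claim, note that every outcome of a run, including abstention, differs from at least one of $\mathcal H_0$ and $\mathcal H_1$. ∎

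The next lemma is the main step. At a point where $P/R=(1+t)^2$, it splits the ideal weight $uP/R$ into three factors: a probability $1-d$ of not deleting the point, an allowed weight $w$, and a remainder $z$. The budget pays for the first two factors, and a change of measure pays for the third.

**Lemma 4.** *There are measurable functions $d\in[0,1]$, $w\in[1-\kappa,\kappa]$ and $z>0$ of $t\ge-1$ such that*

*(i) $(1-d)wz=u(1+t)^2$;*

*(ii) $(1-d)\psi(z)\le\alpha t^2$;*

*(iii) $\beta d+(1-d)K(w-u)^2\le\beta t^2$;*

*(iv) $(1-d)(z-1)^2/z\le4t^2$.*

*Proof.* For $t=-1$, take $d=1$, $w=u$ and $z=1$.

**Case $t\ge0$.** Let $\lambda=\sqrt{\alpha/2}\in(\frac34,1)$, and set
$$d=0,\qquad z=\max\Big\{(1+\lambda t)^2,\ \frac{u(1+t)^2}{\kappa}\Big\},\qquad w=\frac{u(1+t)^2}z .$$
Then (i) holds, $1\le z\le(1+t)^2$, and $u\le w\le\kappa$. Claim (iv) follows from $(z-1)^2/z\le4(\sqrt z-1)^2$ for $z\ge1$.

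If $z=(1+\lambda t)^2$, the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge 0$ gives $\psi(z)\le2\lambda^2t^2=\alpha t^2$. Otherwise (ii) is Lemma 2(b). Finally,
$$\frac wu-1\le\frac{(1-\lambda)t\,\big(2+(1+\lambda)t\big)}{(1+\lambda t)^2}\le2(1-\lambda)t\le\Delta t .$$
By Lemma 2(a), $K(w-u)^2\le\frac43\Delta t^2\le\beta t^2$. This is (iii).

**Case $t=-\xi$ with $0<\xi<1$.** Let $\zeta$ be the largest number in $(0,\xi]$ with $2\zeta^2-\frac43\zeta^3\le\alpha\xi^2$, and set
$$d=\zeta^2,\qquad z=\frac{1-\zeta}{1+\zeta},\qquad w=u\Big(\frac{1-\xi}{1-\zeta}\Big)^2 .$$
Then (i) holds, and the left side of (iv) equals $4\zeta^2\le 4\xi^2$. Expanding the logarithm gives (ii):
$$(1-\zeta^2)\psi(z)=2\zeta^2-\sum_{j\ge1}\frac{4\zeta^{2j+1}}{4j^2-1}\le2\zeta^2-\tfrac43\zeta^3\le\alpha\xi^2 .$$

It remains to check (iii) and the range of $w$. If $\zeta=\xi$, then $w=u$ and both are immediate. Otherwise the inequality defining $\zeta$ is an equality, so
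$$0<\xi^2-\zeta^2=\frac{\zeta^2}{\alpha}\Big(\Delta-\tfrac43\zeta\Big).\tag{3}$$
In particular $\zeta<\frac34\Delta<\frac9{16}$. Also,
$$0\le1-\frac wu\le\frac{2(\xi-\zeta)}{1-\zeta}\le\frac{\xi^2-\zeta^2}{\zeta(1-\zeta)}.\tag{4}$$
By (3), the right side of (4) is at most $\zeta\Delta/\alpha<\frac25$. Hence $w>\frac35u>\frac38>1-\kappa$, and $w\le u<\kappa$.

Since $\Delta<\frac34$ and $16\zeta^2-3\zeta+1>0$,
$$\Big(\Delta-\tfrac43\zeta\Big)\frac{1+\zeta}{1-\zeta}\le\Delta\Big(1-\tfrac{16}9\zeta\Big)\frac{1+\zeta}{1-\zeta}\le\tfrac{10}9\Delta .$$
Combining this with (3), (4) and Lemma 2(a),
$$(1-d)K(w-u)^2\le(\xi^2-\zeta^2)\,\frac{Ku^2}\alpha\Big(\Delta-\tfrac43\zeta\Big)\frac{1+\zeta}{1-\zeta}\le\tfrac{32}{27}(\xi^2-\zeta^2)\le\beta(\xi^2-\zeta^2).$$
Adding $\beta d=\beta\zeta^2$ gives (iii). ∎

We now state the change of measure.

**Lemma 5.** *Let $P\in\mathcal P$ and $u\in(0,1)$. Let $(X_i,W_i,Z_i)$, $i\le m$, be i.i.d., with $X_i\sim R$, $W_i\in[0,1]$, and $Z_i\ge0$ integrable. Suppose $\mathbb E[W_iZ_i\mid X_i]\le uP(X_i)/R(X_i)$. Put $A=u+\mathbb E[(1-W_1)Z_1]$. Then*
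$$\mathbb E\Big[F_0(W,X^m)\prod_iZ_i\Big]\le A^m\Big(\delta+\Pr\big[\mathrm{Bin}(m,u/A)<n\big]\Big).$$

*Proof.* Let $e_S(X_S)$ be the probability that a run which keeps $S$ does not output $\mathcal H_0$. The left side equals
$$\sum_S\mathbb E\Big[e_S(X_S)\prod_{i\in S}W_iZ_i\prod_{i\notin S}(1-W_i)Z_i\Big]\le\sum_Su^{|S|}(A-u)^{m-|S|}\int e_S\,dP^{|S|}.$$
The integral is at most $\delta$ if $|S|\ge n$, and at most $1$ otherwise. ∎

*Proof of Theorem 1.* By Lemma 1 we may discard samples and assume $C\le C^*$. By Lemmas 1 and 2(c), we can choose $u>1/C$ close enough to $1/C$ that
$$2Cc(\alpha+\beta)=2c\cdot Cu\cdot\Gamma(1/u)<1 .$$
Then fix $\varepsilon\in(0,1)$ with
$$2Cc\,\big(\alpha+2\varepsilon+(1+\varepsilon)\beta\big)<1.\tag{5}$$
Set
$$m=\lfloor Cn\rfloor,\qquad r=cL/n,\qquad \rho=2CcL\ge2mr,\qquad k=(1+\varepsilon)\beta\rho .$$
Taking $b$ small makes $L$ and $n$ large and $r$ small.

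By symmetry, assume $\mathrm H^2(P,R)\le r$ with $P\in\mathcal P$. Let $t_i=\sqrt{P(X_i)/R(X_i)}-1$, and let $\pi$ be the $P$-probability of the set $\{R=0\}$. Then
$$\mathbb E t_1^2+\pi=2\mathrm H^2(P,R)\le2r.\tag{6}$$
For the analysis only, define weights as follows, independently for each $i$. Given $X_i$, let $(W_i,Z_i)=(0,1)$ with probability $d(t_i)$, and let $(W_i,Z_i)=(w(t_i),z(t_i))$ otherwise.

*The weights are within budget.* By Lemma 4(iii), $\mathbb E\sum_ig(W_i)\le\beta\rho$. Each term lies in $[0,\beta+K]$. The Chernoff bound gives
$$\Pr[W\notin\mathcal W_k]\le\exp\Big(-\frac{\varepsilon^2\beta\rho}{3(\beta+K)}\Big).\tag{7}$$

*The product of the remainders is not too small.* Let $\Lambda=\mathbb E\log Z_1$. For $\nu\in[0,1]$ and real $x$,
$$e^{-\nu x}\le1-\nu x+\nu^2(e^{|x|}-1-|x|)\le1-\nu x+\nu^2(2\cosh x-2).$$
At $x=\log z$ we have $2\cosh x-2=(z-1)^2/z$. Lemma 4(iv) and (6) therefore give $\mathbb EZ_1^{-\nu}\le\exp(-\nu\Lambda+8\nu^2r)$. Since $x^2\le2\cosh x-2$, they also give $|\Lambda|\le\sqrt{8r}$. Markov's inequality with $\nu=\varepsilon/8$ yields
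$$\Pr\Big[\prod_iZ_i\le e^{m\Lambda-\varepsilon\rho}\Big]\le e^{-\varepsilon^2\rho/16}.\tag{8}$$

*The weighted run rarely errs.* By Lemma 4(i), Lemma 5 applies with $A=\mathbb EZ_1+u\pi$. By Lemma 4(ii), (6) and $u<\alpha$,
$$A=1+\Lambda+\mathbb E\psi(Z_1)+u\pi\le1+\Lambda+2\alpha r .$$
In particular $A\le1+\sqrt{8r}+4r$. Let $\gamma=(u-1/C)/2$. For small $b$ we have $u/A\ge n/m+\gamma$. Hoeffding's inequality then bounds the binomial probability in Lemma 5 by $e^{-2\gamma^2m}\le e^{-bn}\le\delta$. So, by Markov's inequality,
$$\Pr\Big[F_0(W,X^m)\prod_iZ_i\ge2\delta\,e^{m\Lambda+(\alpha+\varepsilon)\rho}\Big]\le e^{-\varepsilon\rho}.\tag{9}$$

Each bound in (7)–(9) is exponentially small in $L$, at a rate that does not depend on $b$. For small $b$ they sum to at most $\delta^b$. Outside the three events,
$$F_0^*\le F_0(W,X^m)\le2e^{-L+(\alpha+2\varepsilon)\rho}<\omega,\tag{10}$$
where the last inequality follows from (5) for large $L$. Lemma 3 now gives $F_1^*>\omega>F_0^*$, so the test is correct. ∎

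## 4 Proofs of other results

### 4.1 Proof of Theorem 2

The hard problem asks whether a random binary vector has a coordinate that is always zero. The perturbation conceals this coordinate among many others.

The domain is $\{0,1\}^M\cup\{\bot,\star\}$, and $[\bot]$ and $[\star]$ denote point masses. Let $U=B(f)^M$. Let $U_{j,\phi}$ be the same product with its $j$th factor replaced by $B(\phi)$. For $q\in(0,1)$, for $p,p_\star\ge0$ with $p+p_\star\le1$, and for $j\in[M]$, define
$$\begin{aligned}
P&=(1-p-p_\star)[\bot]+pU+p_\star[\star], & R_0&=(1-q)[\bot]+qU,\\
Q_j&=(1-q+q\phi)[\bot]+q(1-\phi)U_{j,0},\quad & R_j&=(1-q)[\bot]+qU_{j,\phi}.
\end{aligned}$$

**Lemma 6.** *Fix $C>1$, $f,\phi\in(0,1)$ and $\varepsilon,\eta>0$. If $nq$ is large enough in terms of these constants, then $M$ can be chosen so that:*

*(a) Some $n$-sample test between $\{P\}$ and $\{Q_1,\dots,Q_M\}$ has error at most*
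$$\exp\big(-n\,[\,pf+p_\star-Cq\,\mathrm{kl}(\phi,f)-\varepsilon q\,]\big).$$

*(b) Every test between $\{R_0\}$ and $\{R_1,\dots,R_M\}$ with at most $Cn$ samples has error at least $\frac12-\eta$.*

*Proof.* Write $I=\mathrm{kl}(\phi,f)$. Let $N=\lceil(1+\gamma)Cnq\rceil$ and $M=\lceil e^{N(I+2\gamma)}\rceil$. For a small fixed $\gamma>0$ and large $nq$, we have $\log M\le nq(CI+\varepsilon)$.

(a) Output $\mathcal H_1$ if and only if $\star$ is absent and some coordinate is zero in every observed vector. This test never errs under $Q_j$. Under $P$, a union bound shows that it errs with probability at most $M(1-pf-p_\star)^n$.

(b) First compare $U^N$ with the mixture $\frac1M\sum_jU_{j,\phi}^N$. The likelihood ratio is $\frac1M\sum_jV_j$, where $V_j$ is the likelihood ratio of the $N$ entries in coordinate $j$. Under $U^N$, the $V_j$ are i.i.d. with mean one.

Let $V_j'=V_j\mathbf 1\{V_j\le e^{N(I+\gamma)}\}$. By the law of large numbers,
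$$\mathbb E[V_1-V_1']=U_{1,\phi}^N\big(\log V_1>N(I+\gamma)\big)\to0\quad\text{as }N\to\infty .$$
Also $\operatorname{Var}(\frac1M\sum_jV_j')\le e^{N(I+\gamma)}/M\le e^{-N\gamma}$. Therefore
$$\mathbb E\Big|\frac1M\sum_jV_j-1\Big|\le2\,\mathbb E[V_1-V_1']+e^{-N\gamma/2}\to0 .$$
So the total variation distance tends to zero. With fewer than $N$ vectors it is no larger.

Now take $m\le Cn$ samples. The positions at which vectors appear have the same law under $R_0,\dots,R_M$. By Chebyshev's inequality, there are more than $N$ such positions with probability at most $1/(\gamma^2Cnq)$. Hence $\mathrm{TV}(R_0^m,\frac1M\sum_jR_j^m)\le2\eta$ for large $nq$, which proves (b). ∎

We now prove the theorem. The supremum in (2) is unchanged if $t$ and $f$ are restricted to $(0,1)$. Indeed, the objective is continuous for $f<1$. Its only finite value with $f=1$ is at $t=1$, and that value is the limit along $f=t^2$.

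So we can fix $t,f\in(0,1)$ and $c'<c$ such that the value $G$ of the objective satisfies $2c'G>1$. Take
$$\phi=t^2,\qquad q=\frac{2c'L}{nt^2},\qquad p=q(1+t)^2,\qquad p_\star=0 .$$
For small $b$, the quantity $nq$ is large and $q$ is small. The distributions $Q_j$ and $R_j$ agree on vectors whose $j$th coordinate is zero, and the atom $\bot$ contributes $O(q^2)$ to each squared distance. Thus
$$2\mathrm H^2(P,R_0)=qt^2+O(q^2),\qquad 2\mathrm H^2(Q_j,R_j)=qt^2+O(q^2).$$
For small $b$, both right sides are at most $2cL/n$. Lemma 6(b) then gives the lower bound at level $cL/n$. The error in Lemma 6(a) is at most $\exp(-2c'L(G-\varepsilon/t^2))$, which is at most $\delta$ for small $\varepsilon$. ∎

At $t=f=1$ this construction reduces to the Bernoulli example of Section 1.2. The transition at $C^*$ is the point below which hiding a coordinate gives a harder problem than that example.

### 4.2 Proof of Lemma 1

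Fix $y\in(0,y^*]$. For $t,f\in(0,1]$, write $\phi=t^2$ and $a=u(1+t)^2$, so that
$$u\,\Gamma(1/u)=\sup_{t,f}\frac{fa-\mathrm{kl}(\phi,f)}{\phi}.$$
Let $w=\min\{a,\kappa\}$, $z=a/w\ge1$ and $s=z(1-w)=z-a$. Applying $\log x\le x-1$ to $fs/\phi$ and to $(1-f)z/(1-\phi)$, with the usual conventions at the endpoints, gives
$$\phi\log s+(1-\phi)\log z-\mathrm{kl}(\phi,f)\le fs+(1-f)z-1 .$$
Rearranging, and using Lemma 2(b) when $z>1$,
$$fa-\mathrm{kl}(\phi,f)\le\psi(z)+\phi\log\frac1{1-w}\le(\alpha+\beta)\phi.\tag{11}$$

For equality, take $t=t_0$, so that $z=e^y$ and $w=\kappa$, and take $f=\phi/s$. By (1), $\phi/(1-\kappa)+1-\phi=e^y$. Hence $1-f=(1-\phi)/z$, and $f\in(0,1]$. Both applications of $\log x\le x-1$ are then tight, and $\psi(e^y)=\alpha t_0^2$. This proves $\Gamma(1/u)=(\alpha+\beta)/u$.

As a supremum of nonincreasing affine functions, $\Gamma$ is convex and nonincreasing. By Lemma 2(c) it is finite on $(1,\infty)$, and so it is continuous.

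1. At $y=y^*$ we have $\alpha=\beta=y^*$ and $u=y^*/2$, so $\Gamma(C^*)=4$. The choice $t=f=1$ gives $\Gamma\ge4$ everywhere. Hence $\Gamma=4$ on $[C^*,\infty)$.

2. If $u=1/C>1/C^*$, then $y<y^*$ and $t_0<1$. Apply (11) with $t=f=1$. Here $z=4u/\kappa>1$, so Lemma 2(b) is strict. Thus $4u<\alpha+\beta$, that is, $\Gamma(C)>4$.

3. Since $u$ is continuous and less than one on $(0,y^*]$, the limit $u\to1$ forces $y\to0$. In this limit $\alpha\to2$, $1-\kappa\sim y/4$ and $u=\kappa(1-O(y^2))$. Therefore $C-1\sim1-\kappa$ and $\beta=\log\frac1{C-1}+o(1)$, which gives the claim. ∎

### 4.3 Proof of Corollary 1

Use the parameters from the proof of Theorem 1, and let runs apply the estimator. For a point $o$, let $F_o(w,X^m)$ be the probability that the run abstains or returns a point at distance at least $\tau$ from $o$. Call $o$ *certified* if $F_o(w,X^m)<\omega$ for some $w\in\mathcal W_k$.

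By Lemma 3, any two certified points are at distance less than $2\tau$. The derivation of (10) used only that the black box fails with probability at most $\delta$ under $P^n$. It therefore shows that $\theta(P)$ is certified with probability at least $1-\delta^b$.

By Fatou's lemma, the certified set is open. Output its first element in a fixed dense sequence, or a default point if it is empty. This gives accuracy $2\tau$. On the real line, output instead the midpoint of its infimum and supremum, which is at distance less than $\tau$ from every certified point. ∎

### 4.4 Proof of Theorem 3

**Upper bound.** Let $c<c^*_{\mathrm{TV}}(C)$. Choose $u\in(1/C,1)$ and $\varepsilon\in(0,1)$ with
$$Cc\Big(u+\varepsilon+(1+\varepsilon)\log\frac1{1-u}\Big)<1.\tag{12}$$
Let $m=\lfloor Cn\rfloor$, $r=cL/n$ and $\rho=CcL\ge mr$. Allow the weight vectors in $\{0,u\}^m$ with at most $k=(1+\varepsilon)\rho$ zeros.

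If $v$ is the coordinatewise minimum of two such vectors $w,w'$, then $\min\{\mu_w,\mu_{w'}\}\ge(1-u)^k\mu_v$. Hence $F_0^*+F_1^*\ge(1-u)^k$.

Suppose $\mathrm{TV}(P,R)\le r$ with $P\in\mathcal P$. Let $W_i=u$ with probability $\min\{1,P(X_i)/R(X_i)\}$, and let $W_i=0$ otherwise. Then $\Pr[W_i=0]\le r$, so $W$ is allowed except with probability $e^{-\varepsilon^2\rho/3}$.

Lemma 5 applies with $Z_i=1$ and $A\le1+ur$. As before, its binomial term is at most $\delta$ for small $b$. Hence $F_0(W,X^m)\le2\delta e^{(u+\varepsilon)\rho}$ except with probability $e^{-\varepsilon\rho}$. By (12), this bound is less than $\frac12(1-u)^k$ for large $L$. So the test is correct with probability at least $1-\delta^b$.

**Lower bound.** Let $c>c^*_{\mathrm{TV}}(C)$ and $r=cL/n$. In Lemma 6 take
$$p=q=r/\phi,\qquad p_\star=r,\qquad f=\frac{C\phi}{C-1}.$$
Then $\mathrm{TV}(P,R_0)=\mathrm{TV}(Q_j,R_j)=r$. The error in Lemma 6(a) is at most
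$$\exp\Big(-cL\Big[1+\frac{f-C\,\mathrm{kl}(\phi,f)-\varepsilon}{\phi}\Big]\Big).$$
As $\phi\to0$, we have $\mathrm{kl}(\phi,f)/\phi\to\frac1{C-1}-\log\frac C{C-1}$. Therefore $(f-C\,\mathrm{kl}(\phi,f))/\phi\to C\log\frac C{C-1}$. Choosing $\phi$, then $\varepsilon$, and then $b$ small makes the error at most $\delta$. Lemma 6(b) completes the proof. ∎

## 5 Relationship between the parameters

### 5.1 Proof of Lemma 2(a) and (c)

We have $1+t_0=e^{y/2}\,\frac{\sinh(y/2)}{y/2}>e^{y/2}$, so $u<\kappa$.

The function $\alpha=y^2/(e^y-1-y)$ decreases from $2$ to $y^*>\frac54$ on $(0,y^*]$. Since $t_0\le1$,
$$e^\beta=1+\alpha\,\frac{1+t_0}{t_0}\ge1+2y^*=e^{y^*},$$
so $\beta>\frac54$.

Comparing power series gives $e^y-1-y\le\frac{y^2/2}{1-y/3}$, and hence $\Delta\le2y/3$. By Jensen's inequality,
$$t_0=\frac y2\int_0^12(1-x)e^{xy}\,dx\ge\frac y2e^{y/3}.$$
The bound $\sinh x\le xe^{x^2/6}$ gives $1+t_0\le e^{y/2+y^2/24}\le e^{2y/3}$. Therefore
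$$Ku^2\le\frac{\kappa}{2(1-\kappa)}=\frac{y(1+t_0)}{2t_0^2}\le\frac2y ,$$
and $Ku^2\Delta\le\frac43$. This proves (a).

For (c), note that $u$ is continuous in $y$, tends to $1$ as $y\to0$, and equals $y^*/2=1/C^*$ at $y=y^*$. ∎

### 5.2 Proof of Lemma 2(b)

Let $\sigma=u/\kappa<1$, $z(t)=\sigma(1+t)^2$ and $h(t)=\alpha t^2-\psi(z(t))$. Let $t_1>0$ solve $z(t_1)=1$. Since $z(t_0)=e^y>1$, we have $t_1<t_0$. Also $h(t_1)>0=h(t_0)$. Differentiating,
$$h'(t)=\frac{2J(t)}{1+t},\qquad J(t)=\alpha t(1+t)+1-\sigma(1+t)^2 .$$
The quadratic $J$ has leading coefficient $\alpha-\sigma>0$. It satisfies $J(t_1)>0$ and $J(t_0)=y(1+t_0)+1-e^y=0$.

Because $h(t_1)>h(t_0)$, the quadratic is negative somewhere in $(t_1,t_0)$. So $t_0$ is its larger root. On $[t_1,\infty)$, the function $h$ therefore first increases, then decreases strictly to zero at $t_0$, and then increases strictly. It is positive except at $t_0$. ∎

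## 6 Conclusion

We found the exact worst-case trade-off between extra samples and Hellinger robustness for arbitrary tests and estimators, in the regime $1\ll\log(1/\delta)\ll n$. A factor $C^*=1.5918\ldots$ is necessary and sufficient to reach the level that unlimited data can guarantee. We did not optimize the error exponent $b$. Its best value below the threshold remains open, as does the shape of the curve when $\log(1/\delta)$ is proportional to $n$.

## References

- Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151, 2011.
- L. Birgé. Robust tests for model selection. *IMS Collections*, 9, 2013.
- G. Blanc, J. Lange, A. Malik and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022. arXiv:2111.10352.
- Y. Cherapanamjeri and D. Lee. Heavy-tailed estimation is easier than adversarial contamination. *COLT*, 2025. arXiv:2411.15306.
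- I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
- K. Georgiev and S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*, 2022. arXiv:2211.00724.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.
- P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36, 1965.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.
- E. Modak, S. Balakrishnan and A. T. Suresh. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750, 2025.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018. arXiv:1703.04940.
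- G. F. Steinke and T. Steinke. Privately estimating black-box statistics. *COLT*, 2026. arXiv:2510.00322.
- A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021. arXiv:2011.01848.
- S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.
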